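\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{tdef}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Worst-Case Spare Capacity of Heavily Loaded Loss Systems Under Power-of-$d$ Routing: Two Choices Can Be Worse Than One}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $N$ loss servers under power-of-$d$ routing, with $d\ge2$ fixed, general service times and time-varying demand. The offered load per server is at most $\lambda$ at all times. We ask how much capacity beyond $\lambda$ each server needs in order to keep the blocking probability below $\lambda^{-r}$ at every instant, for all such inputs. For large $N\le\lambda^{\alpha}$, where $\alpha<\min\{1/6,r/(d+2)\}$ is fixed, the answer is of order $N\sqrt{\lambda\log\lambda}$. Order $\sqrt{\lambda\log\lambda}$ is enough under random routing, and also under power-of-$d$ routing with Poisson arrivals and exponential service times. The lower bound is attained by time-varying Poisson arrivals with i.i.d.\ service times, whose distribution depends on $N$ and $\lambda$. We also show that, for large $N\le\lambda^\alpha$ and $\alpha<1/6$, the worst-case overload of greedy $d$-choice allocation with $m=N\lambda$ balls and oblivious deletions is $\Theta(\sqrt{mN\log m})$. The upper bound uses a telescoping sum along a backward path of server sets. The lower bound uses a ratchet that turns temporary sampling noise into lasting imbalance.
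\end{abstract}

\noindent AMS Classification: Primary 60K25; Secondary 60C05, 68M20, 90B22

\section{Introduction}

A dispatcher assigns jobs to $N$ servers, each of which can hold $C$ jobs and has no waiting room. Under power-of-$d$ routing it samples $d$ servers and chooses the least occupied one. The job is lost if that server is full. This is a standard model for placing virtual machines in a cloud. An operator usually knows the peak offered load $\lambda$ per server much better than the service time distribution, and has to choose $C$ on that basis.

Under random routing ($d=1$) this causes no difficulty. With Poisson arrivals, each occupancy is dominated by a Poisson variable of mean $\lambda$, whatever the service distribution and the demand profile. A square-root safety margin is therefore always enough. One expects a second choice to help, and to be equally indifferent to the service distribution. Vasantam, Mukhopadhyay and Mazumdar \cite{VMM} supported this expectation by proving that, at a constant arrival rate, the fixed point of the mean-field limit depends on the service distribution only through its mean.

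This paper asks whether the distribution-free capacity rule holds for the stochastic system itself when demand varies in time. For heavily loaded servers it does not, and we find the rule that replaces it. The table shows the spare capacity $C-\lambda$ needed to keep the blocking probability below $\lambda^{-r}$ at all times. It is the worst case over Poisson inputs with peak load $\lambda$, in the range of $N$ given in the abstract.
\begin{center}
\begin{tabular}{l|cc}
 & exponential service & general i.i.d.\ service\\ \hline
random routing & $O(\sqrt{\lambda\log\lambda})$ & $O(\sqrt{\lambda\log\lambda})$\\
power-of-$d$, $d\ge2$ & $O(\sqrt{\lambda\log\lambda})$ & $\Theta(N\sqrt{\lambda\log\lambda})$
\end{tabular}
\end{center}
The lower right entry is the main result. The margin required at \emph{each} server grows linearly with the number of servers.

The reason is that power-of-$d$ routing corrects the random imbalance left by earlier jobs. If those jobs leave and the correcting jobs stay, the correction becomes an imbalance itself. We arrange the input so that successive corrections all point the same way. They accumulate until a positive fraction of the spacings between the ordered occupancies are as large as the noise.

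\subsection{Related Literature}

Loss systems under power-of-$d$ routing with exponential service times were analyzed in \cite{Turner,Xie,MMG}. General service times were treated in \cite{VMM}, at a constant arrival rate and with $N\to\infty$ for fixed $C$. Square-root rules based on a time-varying offered load are developed in \cite{JMMW}. A single nonstationary Erlang system is known to be sensitive to the service distribution \cite{DMW}, in part because that distribution changes the offered load. Here the peak offered load is held fixed.

With infinite capacity, our model is greedy allocation of balls to bins \cite{ABKU} with deletions chosen in advance. If at most $m$ balls are ever present, the \emph{overload} is the maximum load minus $m/N$. Without deletions it is $\log_d\log N+O(1)$ \cite{BCSV}. Random deletions are studied in \cite{ABKU,BFKN}. For arbitrary deletions, witness trees give the upper bound $O(m/N+\log\log N)$ \cite{Cole,Vocking}.

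The closest work is by Bansal and Kuszmaul \cite{BK}. With two distinct choices among four bins, they force an overload $\Omega(\sqrt m)$, so that greedy allocation is no better than one choice. Their lower bound for general $N$ decreases polynomially in $N$. They also give a different two-choice rule with overload $O(\log m)$. Constant overload is possible if balls may be moved \cite{BKSS}.

Two ideas of \cite{BK} are used here: the bias of greedy placement can be turned against it by later deletions, and an overload can be obtained by first creating an imbalance at low load. Our Lemma~\ref{lem:level} adapts the exponential potential of Peres, Talwar and Wieder \cite{PTW}. Tracing an overload backward through the jobs present is in the spirit of the witness trees of \cite{Cole,Vocking}.

\subsection{Contributions and Organization of the paper}

For $N\le\lambda$ we prove an overload bound $O(N\sqrt{\lambda\log\lambda})$ at any given time, however long the system has run. We prove a matching lower bound for large $N\le\lambda^\alpha$ with $\alpha<1/6$. In particular, for every $\epsilon>0$ and suitable $N$, the overload can exceed $\lambda^{2/3-\epsilon}$. To our knowledge, these are the first matching bounds for heavily loaded greedy allocation with arbitrary oblivious deletions, and the first to show that it can be worse than one choice by an unbounded factor. We then realize the lower bound with i.i.d.\ service times and deduce the capacity rule.

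Sections~\ref{sec:model} and~\ref{sec:frame} give the model and notation, and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} contains preliminary estimates. The upper bound is proved in Section~\ref{sec:upper}. The lower bound is constructed in Sections~\ref{sec:imbalance} and~\ref{sec:ratchet}, and transferred to deterministic and i.i.d.\ inputs in Section~\ref{sec:sens}. Section~\ref{sec:concl} describes what remains open.

\section{System model and the routing policy}\label{sec:model}

The servers are indexed by $[N]=\{1,\dots,N\}$. They have capacity $C\le\infty$ and are empty at time $0$. An \emph{input} is a collection of jobs $e$ with distinct arrival times $t_e\ge0$ and service times $s_e>0$, with finitely many arrivals in bounded intervals. We allow two kinds of input:
\begin{itemize}
\item a deterministic collection of pairs $(t_e,s_e)$;
\item a Poisson point process of pairs $(t_e,s_e)$ with a locally integrable arrival rate.
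\end{itemize}
Let
\[
J_t=\{e:\ t_e<t<t_e+s_e\},\qquad m(t)=\E|J_t|.
\]
The set $J_t$ includes blocked jobs, so it does not depend on the routing. The input has \emph{peak load at most $\lambda$} if
\[
m(t)\le m:=N\lambda\qquad\text{for all }t.
\]
An $M_t/GI$ input is a Poisson input with arrival rate $\nu(t)$ and i.i.d.\ service times with distribution $G$. In that case $m(t)=\int_0^t\nu(s)(1-G(t-s))\,ds$.

\begin{tdef}[Power-of-$d$ routing]
Each job $e$ samples $d$ servers uniformly with replacement, independently of everything else. Let $D_e$ be the set sampled. The job is sent to a least occupied server in $D_e$, with ties broken uniformly. It is blocked if that server holds $C$ jobs.
\end{tdef}

Let $x_i(t)$ be the number of jobs of $J_t$ served at $i$. The probability that an arrival at time $t$ is blocked is
\[
B(t)=\E\Big[\big(N^{-1}|\{i:x_i(t)=C\}|\big)^d\Big].
\]

\section{Mathematical framework}\label{sec:frame}

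Put $\phi(k)=(k/N)^d$ and $q_k=\phi(k)-\phi(k-1)$. For $S\subseteq[N]$ let
\[
x_t(S)=\sum_{i\in S}x_i(t),\qquad \xi_t(S)=|\{e\in J_t:D_e\subseteq S\}|,\qquad \zeta_t(S)=\xi_t(S)-m(t)\phi(|S|).
\]
A job is \emph{$S$-diverted} if it samples a server outside $S$ but is not served outside $S$. Let $I_t(S)$ be the number of $S$-diverted jobs in $J_t$, and $\beta_t$ the number of blocked jobs in $J_t$. Counting the jobs that are not served outside $S$ gives
\begin{equation}\label{eq:id}
x_t(S)+\beta_t=\xi_t(S)+I_t(S).
\end{equation}
We call $S$ \emph{separated} if every occupancy in $S$ is strictly larger than every occupancy outside $S$. A job that arrives while $S$ is separated is not $S$-diverted.

We use Bernstein's inequality in the following form. Let $f(e)\in[-1,1]$ be a fixed function of $(t_e,s_e,D_e)$ that vanishes for large $t_e$, and suppose $\E\sum_ef(e)^2\le v$. Then
\begin{equation}\label{eq:bern}
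\P\Big(\sum_ef(e)-\E\sum_ef(e)\ge u\Big)\le\exp\Big(-\frac{u^2}{2v+2u}\Big),\qquad u>0.
\end{equation}
This holds for both kinds of input, since in both cases the logarithmic moment generating function of the centered sum at $z\ge0$ is at most $v(\e^z-1-z)$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $d$ and on the fixed exponents $r,\alpha,\gamma$ introduced below.

\section{Main results}\label{sec:results}

We begin with an elementary benchmark.

\begin{prop}\label{prop:bench}
Let the peak load be at most $\lambda$ and let $C=\lambda+h$ with $h>0$. Suppose that $d=1$, or that the input is $M_t/GI$ with $G$ exponential. Then $B(t)\le\exp(-h^2/(2\lambda+2h))$ for all $t$.
\end{prop}

The principal result gives the capacity required for general service times.

\begin{thm}\label{thm:main}
Fix $d\ge2$, $r>0$ and $0<\alpha<\min\{1/6,r/(d+2)\}$. There are $c,K,N_0>0$ such that the following hold whenever $N_0\le N\le\lambda^\alpha$.
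\begin{enumerate}
\item[(i)] If $C\ge\lambda+KN\sqrt{\lambda\log\lambda}$, then $\sup_tB(t)\le\lambda^{-r}$ for every input with peak load at most $\lambda$.
\item[(ii)] If $\lambda\le C\le\lambda+cN\sqrt{\lambda\log\lambda}$, then $\sup_tB(t)>\lambda^{-r}$ for some $M_t/GI$ input with peak load at most $\lambda$.
\end{enumerate}
In (ii), $\nu$ and $G$ depend on $N$ and $\lambda$. The distribution $G$ can be taken to have mean one and a bounded continuous hazard rate.
\end{thm}

The hazard rate condition is the standing assumption of \cite{VMM}. At the largest capacity in (ii), random routing applied to the same input has $\sup_tB(t)\le\lambda^{-c'N^2}$ for a constant $c'>0$, by Proposition~\ref{prop:bench}.

Theorem~\ref{thm:main} rests on two bounds for the occupancies.

\begin{thm}\label{thm:upper}
Fix $d\ge2$ and $r>0$. There is $K$ such that the following holds for $2\le N\le\lambda$, with $H=KN\sqrt{\lambda\log\lambda}$. For every input with peak load at most $\lambda$, every capacity $\lambda+H\le C\le\infty$ and every $t$,
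\[
\P\big(\max_ix_i(t)\ge\lambda+H\big)\le\lambda^{-r}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix $d\ge2$ and $0<\alpha<1/6$, and let $C=\infty$. There are $c,N_0>0$ such that the following holds for $N_0\le N\le\lambda^\alpha$. There are an input with peak load at most $\lambda$ and a time $t$ such that, with probability at least $1/2$, at least $cN$ servers satisfy
\[
x_i(t)\ge\lambda+cN\sqrt{\lambda\log\lambda}.
\]
The input can be chosen deterministic with at most $\lambda^4$ jobs. It can also be chosen $M_t/GI$.
\end{thm}

In these ranges $N\sqrt{\lambda\log\lambda}$ is of order $\sqrt{mN\log m}$.

\section{Preliminary results}\label{sec:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
By symmetry, $B(t)\le\P(x_1(t)\ge C)$. For $d=1$ we have $x_1(t)\le\xi_t(\{1\})$, and \eqref{eq:bern} applies.

Now let service be exponential with rate $\mu$. Fix $z\ge1$ and put
\[
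z(s)=1+(z-1)\e^{-\mu(t-s)},\qquad F(s)=\sum_iz(s)^{x_i(s)}.
\]
In the drift of $F$, departures cancel the derivative of $z(s)$. The destination of a job is no more occupied than its first sample, so arrivals contribute at most $\nu(s)(z(s)-1)F(s)/N$. Hence $\E z^{x_1(t)}\le\e^{(z-1)\lambda}$, and the Poisson Chernoff bound gives the claim.
\end{proof}

In the rest of this section and in Sections~\ref{sec:imbalance} and~\ref{sec:ratchet}, we assume that $d\ge2$, $C=\infty$ and $N_0\le N\le\lambda^\alpha$, with $\alpha<1/6$ and $N_0$ large. Thus $\lambda$ is large as well. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-c\log^2\lambda)$. This property is preserved by intersecting polynomially many such events.

Rank the servers by decreasing occupancy. The probability $p_i$ that the next job joins $i$ is the average of $q_k$ over the ranks $k$ of the servers tied with $i$. Since $q_k=dN^{-d}\int_{k-1}^ku^{d-1}\,du$, for $k,l\ge1$ and indices at most $N$ we have
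\begin{equation}\label{eq:q}
q_k\le\frac dN,\qquad \frac{q_{k+1}}{q_k}\ge1+\frac1N,\qquad q_{k+l}-q_k\ge\frac{d\,l^{d-1}}{N^d},\qquad q_{k+1}-q_k\ge\frac{2k^{d-2}}{N^d}.
\end{equation}
In particular,
\begin{equation}\label{eq:bias}
x_i>x_j\quad\Longrightarrow\quad p_j\ge(1+1/N)\,p_i.
\end{equation}
Put $\omega=N\log^2\lambda$, and note that $N\omega\le\sqrt\lambda$.

\begin{lem}\label{lem:order}
Start from any state, and let a Poisson number of jobs with mean at most $m$ arrive with no departures. Then w.o.p., for all $i,j$ and all instants $s\le s'$ in this period,
\[
x_i(s')-x_j(s')\le(x_i(s)-x_j(s))^++\omega.
\]
\end{lem}

\begin{proof}
By \eqref{eq:bias}, $(1+1/N)^{x_i-x_j}$ is a supermartingale while $x_i>x_j$. From any step at which the difference is positive, it therefore rises by $\omega-1$ before reaching zero with probability at most $(1+1/N)^{1-\omega}$. There are w.o.p.\ at most $2m$ arrivals. Take a union bound over the pairs and the starting steps.
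\end{proof}

\begin{lem}\label{lem:level}
There are $\eta,c_0,K>0$ with the following property. Let $A\subseteq[N]$ with $|A|\ge N/2$, and suppose that the occupancies in $A$ differ by at most $c_0\mu/N$. After a Poisson number of arrivals with mean $\mu$ and no departures,
\[
\E\sum_{i,j\in A}\e^{\eta(x_i-x_j)}\le KN^2.
\]
\end{lem}

\begin{proof}
Write the sum as $\Gamma=UV$, where $U=\sum_A\e^{\eta x_i}$ and $V=\sum_A\e^{-\eta x_i}$. Let $p^+$ and $p^-$ be the averages of $p_i$ over $A$ with weights $\e^{\eta x_i}$ and $\e^{-\eta x_i}$, respectively. Let $\bar p(\cdot)$ denote the unweighted average over a set. Since $p_i$ decreases with occupancy, $p^+\le\bar p(A)\le p^-$. The expected change of $\Gamma$ at one arrival is at most
\begin{equation}\label{eq:drift}
(1-\e^{-\eta})\,\Gamma\,\big(p^+-p^-+(\e^\eta-1)d/N\big).
\end{equation}

Put $\Lambda=d4^d$ and suppose that $\Gamma\ge\Lambda^2N^2$. Shift the occupancies so that $0$ is a median on $A$. Then $U\ge\Lambda N$ or $V\ge\Lambda N$.

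In the first case let $A'=\{i\in A:x_i>0\}$. The set $A\setminus A'$ carries at most a fraction $1/\Lambda$ of $U$, so $p^+\le\bar p(A')+4^{-d}/N$. It has $n\ge|A|/2\ge N/4$ elements, all less occupied than those of $A'$. By \eqref{eq:q},
\[
\bar p(A)-\bar p(A')\ge\frac1{2n}\sum_{l=1}^n\frac{d\,l^{d-1}}{N^d}\ge\frac{2\cdot4^{-d}}N.
\]
Thus $p^--p^+\ge4^{-d}/N$. In the second case, the same argument with $A'=\{i\in A:x_i<0\}$ gives $p^-\ge\bar p(A)+4^{-d}/N$, and the same conclusion follows.

Choose $\eta$ so that $(\e^\eta-1)d=4^{-d}/2$, and put $c_1=(1-\e^{-\eta})4^{-d}/2$. Then \eqref{eq:drift} is at most $-c_1\Gamma/N+2c_1\Lambda^2N$ in every state. Consequently the final value satisfies
\[
\E\Gamma\le\e^{-c_1\mu/N}N^2\e^{\eta c_0\mu/N}+2\Lambda^2N^2.
\]
Take $c_0=c_1/\eta$.
\end{proof}

\section{The upper bound}\label{sec:upper}

Let $g=K\sqrt{\lambda\log\lambda}$, so that $H=gN$ and $C\ge\lambda+gN$. For $|S|=k$ define
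\[
W_t(S)=I_t(S)+m\phi(k)-\lambda k-gk(N-k).
\]
Since $m\phi(k)\le\lambda k$, we have $W_t(S)\le0$ whenever $I_t(S)=0$. The following lemma is deterministic.

\begin{lem}\label{lem:step}
If $I_t(S)\ge1$, there are a job of $J_t$, with arrival time $s$, and a set $S'$ differing from $S$ in one server, such that
\[
W_t(S)\le W_s(S')+\zeta_s(S')-\zeta_s(S)-(g-1).
\]
\end{lem}

\begin{proof}
Take the $S$-diverted job of $J_t$ that arrived last, at time $s$. All the others belong to $J_s$, so $W_t(S)\le W_s(S)+1$. Let $V=W_s+\zeta_s$. By \eqref{eq:id},
\[
V(S)=x_s(S)+\beta_s+(m-m(s))\phi(k)-\lambda k-gk(N-k).
\]
It suffices to find $S'$ with $V(S')\ge V(S)+g$.

The chosen job sampled some $j\notin S$. If it was served at $i\in S$, then $x_i(s)\le x_j(s)$. Convexity of $\phi$ gives
\[
V(S\cup\{j\})+V(S\setminus\{i\})-2V(S)\ge2g,
\]
so one of these two sets will do. If it was blocked, then $x_j(s)=C$, and
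\[
V(S\cup\{j\})-V(S)\ge C-\lambda-g(N-1)\ge g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $S_0=\{i\}$ and $t_0=t$, and suppose that $W_t(S_0)>0$. Apply Lemma~\ref{lem:step} repeatedly until no diverted job is left. This terminates because there are finitely many arrivals before $t$. We obtain $n\ge1$, jobs $e_l\in J_{t_{l-1}}$ with arrival times $t_l$, and sets $S_l$ differing from $S_{l-1}$ in one server, such that
\begin{equation}\label{eq:path}
\sum_{l=1}^n\big(\zeta_{t_l}(S_l)-\zeta_{t_l}(S_{l-1})\big)>n(g-1).
\end{equation}

For fixed times and sets, the left side equals $\sum_ef(e)-\E\sum_ef(e)$, where
\[
f(e)=\sum_{l:\,e\in J_{t_l}}\big(\ind{D_e\subseteq S_l}-\ind{D_e\subseteq S_{l-1}}\big).
\]
The indices $l$ with $e\in J_{t_l}$ form an interval. The sum therefore telescopes, and $|f(e)|\le1$ however long the path is. It follows that
\[
\E\sum_ef(e)^2\le\E\sum_e|f(e)|\le nm\cdot\frac dN=nd\lambda.
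\]
By \eqref{eq:bern}, the centered sum exceeds $n(g-2)$ with probability at most
\[
\exp\Big(-\frac{n(g-2)^2}{2d\lambda+2g}\Big)\le\lambda^{-(r+6)n},
\]
provided that $K$ is large.

There are $N^n$ sequences of sets. For a deterministic input there are at most $m^n$ sequences of jobs, and we take a union bound.

For a Poisson input we use the multivariate Mecke formula \cite[Theorem~4.4]{LP}. It expresses the expected number of $n$-tuples of distinct jobs with a given property as an integral against the $n$-fold intensity measure. The integrand is the probability of the property after those $n$ jobs are added to the process. The tuples with $e_l\in J_{t_{l-1}}$ for all $l$ have total intensity at most $m^n$. The added jobs change $\sum_ef(e)$ by at most $n$, which is the difference between $n(g-1)$ and $n(g-2)$.

In both cases, since $mN\le\lambda^3$,
\[
\P(W_t(\{i\})>0)\le\sum_{n\ge1}(mN)^n\lambda^{-(r+6)n}\le2\lambda^{-r-3}.
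\]
If $W_t(\{i\})\le0$, then \eqref{eq:id} gives $x_i(t)\le\lambda+g(N-1)+\zeta_t(\{i\})$. By \eqref{eq:bern}, $\P(\zeta_t(\{i\})\ge g)\le\lambda^{-r-6}$. A union bound over $i$ completes the proof.
\end{proof}

Theorem~\ref{thm:main}(i) follows, because blocking requires a full server.

\section{Creating an imbalance}\label{sec:imbalance}

A \emph{batch} is a Poisson stream of jobs over a time interval in which no job departs. Its \emph{mean} is its expected number of jobs. A \emph{stage} is a finite sequence of batches, each of which departs after the next one has arrived and before any further arrival. The last batch of a stage stays until the end of the construction. A \emph{program} is a finite sequence of stages with independent batches. Every program is a Poisson input.

Our first stage consists of batches of mean $\theta m$, where $\theta=1/(8d)$. Let $y_i^n$ be the number of jobs of batch $n$ that join server $i$, with $y^0=0$. Each batch almost cancels the imbalance of its predecessor. The small errors make $(-1)^ny^n$ spread out like a random walk.

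\begin{lem}\label{lem:walk}
There are $c_2>0$ and a deterministic integer $1\le T\le\lambda^2$ with the following property. With probability at least $0.9$, at least $N/2$ of the spacings between consecutive ordered coordinates of $y^T$ are at least $c_2\lambda/N$.
\end{lem}

\begin{proof}
The state just after batch $n$ has arrived is $x^n=y^{n-1}+y^n$. Put $\ell=c_0\theta\lambda/4$, $A_0=[N]$ and $Z^0=0$. For $i\in A_{n-1}$ define
\[
Z_i^n=Z_i^{n-1}+(-1)^n\Big(x_i^n-\frac1{|A_{n-1}|}\sum_{j\in A_{n-1}}x_j^n\Big),
\]
and leave the other coordinates unchanged. Let $A_n=\{i\in A_{n-1}:|Z_i^n|\le\ell\}$ if this set has at least $0.9N$ elements, and let $A_n=\emptyset$ otherwise. Telescoping gives
\begin{equation}\label{eq:tel}
Z_i^n-Z_j^n=(-1)^n(y_i^n-y_j^n),\qquad i,j\in A_{n-1}.
\end{equation}

\emph{Step 1: one batch.} Condition on the past before batch $n$, and suppose that $A=A_{n-1}$ is nonempty. We claim that, for distinct $i,j\in A$,
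\begin{equation}\label{eq:three}
\sum_{k\in A}\E(Z_k^n-Z_k^{n-1})^2\le KN,\qquad |\E(x_i^n-x_j^n)|\le\lambda^{-10},\qquad \P(x_i^n\ne x_j^n)\ge c.
\end{equation}
By \eqref{eq:tel}, the initial occupancies in $A$ differ by at most $2\ell$. Lemma~\ref{lem:level} therefore applies both to the first half of the batch and to the whole batch. This proves the first bound. It also shows that, w.o.p., the occupancies in $A$ differ by at most $\log^2\lambda$ at the midpoint and at the end.

The set $A$ receives every job with $D_e\subseteq A$. Hence, w.o.p., each of its servers receives at least $c\lambda$ jobs in the second half. Until $i$ and $j$ tie, a job that joins one of them joins the less occupied one with probability at least $1/2+1/(4N+2)$, by \eqref{eq:bias}. By Azuma's inequality, a difference of at most $\log^2\lambda$ survives $c\lambda$ such jobs with probability at most $\exp(-c'\lambda/N^2)$. So $i$ and $j$ tie during the batch w.o.p.

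After a tie, the law of the state is invariant under exchanging $i$ and $j$. The Cauchy--Schwarz inequality on the event of no tie now gives the second bound. Moreover, any transposition within $A$ changes the law of $x^n$ by at most $\lambda^{-10}$ in total variation. For the third bound it thus suffices to show that the expected fraction of unequal pairs in $A$ is at least $c$.

Condition on the state before the final portion of the batch that has mean $N$. Suppose that at least half of the pairs in $A$ are unequal. Each such pair is sampled by no further job with probability at least $\e^{-2d}$, which is enough. Otherwise some set $Q\subseteq A$ of tied servers has $|Q|\ge N/4$ and contains at least a quarter of the pairs. Take distinct $i,j\in Q$. With probability at least $4^{1-d}\e^{-2d}$, exactly one further job samples $i$ or $j$, its first sample is $i$, and all its samples lie in $Q$. That job joins $i$ with probability at least $1/d$. This proves \eqref{eq:three}.

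\emph{Step 2: few servers are discarded.} Let $T_0=\lfloor\kappa\ell^2\rfloor$, where $\kappa$ is a small constant. The constants $c$ and $K$ in the rest of this proof do not depend on $\kappa$. By \eqref{eq:three}, each $Z_i$ is a martingale up to a total drift of at most $1$ by time $T_0$. Doob's inequality gives
\begin{equation}\label{eq:doob}
\sum_i\E\max_{n\le T_0}(Z_i^n)^2\le KNT_0.
\end{equation}
By Markov's inequality, $\P(A_{T_0}=\emptyset)\le K\kappa$.

\emph{Step 3: few pairs are close.} Put $w=\kappa\sqrt{T_0}/N\ge1$ and $F(z)=\sqrt{z^2+w^2}$. This function is convex and $1$-Lipschitz, with $F''\ge c/w$ on $[-2w,2w]$. For every integer $\delta$, therefore,
\[
F(z+\delta)\ge F(z)+F'(z)\delta+\frac cw\ind{|z|\le w,\ \delta\ne0}.
\]
Apply this to $Z_i^n-Z_j^n$, stopped when $i$ or $j$ leaves $A_n$. Let $Y_n$ be the number of pairs of distinct servers in $A_n$ with $|y_i^n-y_j^n|\le w$. Sum over pairs and over $n$, and use \eqref{eq:three}, \eqref{eq:doob} and $F(z)-F(0)\le|z|$. This gives
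\[
\frac1w\sum_{n<T_0}\E Y_n\le KN^2\sqrt{T_0}.
\]
Hence $\E Y_T\le K\kappa N$ for some $T<T_0$.

For small $\kappa$, with probability at least $0.9$ we have $|A_T|\ge0.9N$ and $Y_T\le N/10$. In particular $T\ge1$. On this event, after removing at most $N/5$ servers, the remaining coordinates of $y^T$ are more than $w$ apart. Each removed server is an endpoint of at most two spacings. So at least $N-1-2N/5\ge N/2$ spacings exceed $w$, which is of order $\lambda/N$.
\end{proof}

\section{The ratchet}\label{sec:ratchet}

Fix $\gamma>0$ with $\alpha+\gamma\le1/6$, and put
\[
\rho=\min\Big\{\frac{c_2}{12d},\frac14\Big\},\qquad b=N^2\sqrt\lambda\log^2\lambda,\qquad R=N^2\lceil\log^2\lambda\rceil\,\lceil\lambda^{\gamma/2}\rceil.
\]
Then
\begin{equation}\label{eq:budget}
R\le N^2\lambda^\gamma,\qquad Rb\le m\lambda^{-\gamma}.
\end{equation}
Stop the first stage after $T$ batches. Follow it by $R+1$ stages, called \emph{rounds}, with two batches each and the following means.
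\begin{center}
\begin{tabular}{l|cc}
 & first batch (departs) & second batch (stays)\\ \hline
round $0$ & $\rho m$ & $(1-\theta-\rho)m$\\
round $n$, $1\le n\le R$ & $\rho m-nb$ & $b$
\end{tabular}
\end{center}
The \emph{peak} of a round is the instant at which its second batch has arrived and its first batch has not yet left. We have $m(t)=m$ at every peak and $m(t)\le m$ throughout.

\begin{prop}\label{prop:ratchet}
With probability at least $0.8$, at the peak of round $R$ at least $cN$ servers hold $\lambda+cN\sqrt{\lambda\log\lambda}$ or more jobs.
\end{prop}

Write $y=y^T$, and relabel the servers so that $y_1\ge\dots\ge y_N$. Consider the sets $[k]$, with $N/20\le k\le19N/20$, that are separated throughout the first batch of round $0$. List them as $S_1\subset\dots\subset S_M$. We show that there are many of them, and that they are separated during every later first batch.

\begin{lem}\label{lem:chain}
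With probability at least $0.89$, $M\ge3N/20$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:order} to the first batch of round $0$. Suppose that $[k]$ fails to be separated at some instant, so that $x_i\le x_j$ for some $i\le k<j$. At that instant $x_k\le x_i+\omega$ and $x_j\le x_{k+1}+\omega$. Hence $x_k-x_{k+1}\le3\omega$ at the end of the batch. For every other $k$, the final difference is at most $y_k-y_{k+1}+\omega$.

Let $u$ be the number of $k$ for which $y_k-y_{k+1}\ge c_2\lambda/N$ and separation fails. Summing over $k$, at the end of the batch we have
\[
x_1-x_N\le y_1-y_N-uc_2\lambda/N+3N\omega.
\]
W.o.p., server $N$ is sampled by at most $2d\rho\lambda$ jobs of the batch, so $x_1-x_N\ge y_1-y_N-2d\rho\lambda$. Thus $u\le3d\rho N/c_2\le N/4$. On the event of Lemma~\ref{lem:walk}, it follows that $M\ge N/2-N/4-N/10$.
\end{proof}

\begin{lem}\label{lem:sep}
W.o.p., every $S_j$ is separated throughout the first batch of every round, including its initial instant.
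\end{lem}

\begin{proof}
Consider the jobs in any initial portion of the first batch of a round, of mean $\mu$. Let $\xi(A)$ count those with $D_e\subseteq A$. W.o.p., for all such portions, all $k$ and all $A\subseteq[N]$,
\begin{equation}\label{eq:disc}
\big|\xi(A)-\xi([k])-\mu(\phi(|A|)-\phi(k))\big|\le|A\,\triangle\,[k]|\,\sqrt\lambda\log\lambda.
\end{equation}
To see this, note that the labelling is independent of these jobs. For $|A\,\triangle\,[k]|=l\ge1$ there are at most $N^l$ sets $A$. By \eqref{eq:bern} with $v=dl\lambda$, a deviation of half the stated size has probability at most $2\exp(-cl\log^2\lambda)$. Take a union bound over rounds, sets and a grid of values of $\mu$ with mesh at most $1$. W.o.p.\ at most $\log^2\lambda$ jobs arrive between consecutive grid points, which gives \eqref{eq:disc}.

Assume \eqref{eq:disc}, and the conclusion of Lemma~\ref{lem:order} from the start to the peak of each round. Let $S=[k]$ be one of the $S_j$. We argue by induction, supposing that $S$ was separated throughout the first batch of round $n-1$. Call this the old batch. At the peak of that round let
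\[
h^-=\min_{i\in S}x_i,\qquad h^+=\max_{i\notin S}x_i.
\]
Lemma~\ref{lem:order} gives $h^+\le h^-+\omega$.

Fix an instant $t$ in the first batch of round $n$, and call the jobs of this batch that have arrived so far new. The mean of the old batch exceeds the mean number of new jobs by some $\Delta\ge b$.

Order $S$ by occupancy at time $t$. Let $A$ consist of the servers below the lowest spacing larger than $\omega$, with $A=S$ if there is no such spacing. The occupancies in $A$ differ by at most $N\omega$. By Lemma~\ref{lem:order}, $A$ has been strictly below $S\setminus A$ since the round began. So $A$ has received at least $\xi^{\rm new}(S)-\xi^{\rm new}(S\setminus A)$ new jobs. No old job was $S$-diverted, so $A$ lost at most $\xi^{\rm old}(S)-\xi^{\rm old}(S\setminus A)$ jobs when the old batch left. Since $\phi(k)-\phi(k-|A|)\le|A|q_k$, inequality \eqref{eq:disc} gives
\[
\min_{i\in S}x_i(t)\ge h^--\Delta q_k-2\sqrt\lambda\log\lambda-N\omega.
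\]

Similarly, let $A'$ consist of the servers of $[N]\setminus S$ above its highest spacing larger than $\omega$, or all of them if there is none. This set has received at most $\xi^{\rm new}(S\cup A')-\xi^{\rm new}(S)$ new jobs, and lost at least $\xi^{\rm old}(S\cup A')-\xi^{\rm old}(S)$ old ones. Since $\phi(k+|A'|)-\phi(k)\ge|A'|q_{k+1}$,
\[
\max_{i\notin S}x_i(t)\le h^+-\Delta q_{k+1}+2\sqrt\lambda\log\lambda+N\omega.
\]
By \eqref{eq:q} and $k\ge N/20$, we have $\Delta(q_{k+1}-q_k)\ge c\sqrt\lambda\log^2\lambda$. This exceeds the sum of the error terms, so $S$ is separated at time $t$.
\end{proof}

By Lemma~\ref{lem:sep}, w.o.p.\ no $S_j$-diverted job departs during the rounds. Hence $I_t(S_j)$ can only increase, while each round brings fresh noise.

\begin{proof}[Proof of Proposition~\ref{prop:ratchet}]
Condition on everything up to the end of round $0$, and suppose that $M\ge3N/20$. Put $S_0=\emptyset$, $S_{M+1}=[N]$, $k_j=|S_j|$ and $l_j=k_j-k_{j-1}$. Call $j\in\{1,\dots,M\}$ \emph{good} if $l_{j+1}\le20$. At most $N/20$ indices are not good, so at least $N/10$ are good. For a function $F$ on these sets, let
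\[
\partial_jF=\frac{F(S_j)-F(S_{j-1})}{l_j}-\frac{F(S_{j+1})-F(S_j)}{l_{j+1}},\qquad1\le j\le M.
\]

\emph{Step 1: a constraint at each peak.} At the peak $t$ of round $n\ge1$, write $\zeta_t=\zeta^0+\zeta_n'+\zeta_n''$. Here $\zeta^0$ is the centered count for the jobs that remain after round $0$. The term $\zeta_n'$ comes from the second batches of rounds $1,\dots,n$, and $\zeta_n''$ from the first batch of round $n$. At the peak $t$ of round $n\ge0$ define
\[
L_n(S)=I_t(S)+m\phi(|S|)-\lambda|S|+\zeta^0(S).
\]
On the event of Lemma~\ref{lem:sep}, $L_n(S_j)$ is nondecreasing in $n$. The boundary values $L_n(\emptyset)=0$ and $L_n([N])=\zeta^0([N])$ are constant. By \eqref{eq:id}, for $n\ge1$,
\begin{equation}\label{eq:decomp}
x_t(S)=\lambda|S|+L_n(S)+\zeta_n'(S)+\zeta_n''(S).
\end{equation}

The quantity $\partial_jx_t$ is the mean occupancy in $S_j\setminus S_{j-1}$ minus that in $S_{j+1}\setminus S_j$. Since $S_j$ is separated when the round begins, Lemma~\ref{lem:order} gives $\partial_jx_t\ge-\omega$. By \eqref{eq:budget} and \eqref{eq:bern} with $v=2d\lambda^{1-\gamma}$, w.o.p.\ $|\partial_j\zeta_n'|\le\sqrt\lambda$. On these events,
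\begin{equation}\label{eq:ratchet}
\partial_jL_n\ge-\partial_j\zeta_n''-2\sqrt\lambda\qquad\text{for all }j\text{ and }1\le n\le R.
\end{equation}

\emph{Step 2: favourable noise recurs.} Let $\Pi_j$ count the jobs in the first batch of round $n$ with $D_e\subseteq S_j$ and $D_e\not\subseteq S_{j-1}$. These Poisson variables are independent over $j$ and over rounds, and
\[
-\partial_j\zeta_n''=\frac{\Pi_{j+1}-\E\Pi_{j+1}}{l_{j+1}}-\frac{\Pi_j-\E\Pi_j}{l_j}.
\]
Each of the two fractions has variance at most $d\lambda$. For every $j$, Chebyshev's inequality shows that $-\partial_j\zeta_n''\ge-2\sqrt{d\lambda}$ with probability at least $1/2$.

Since $k_j\ge N/20$, the mean $\mu=\E\Pi_{j+1}$ is at least $c\lambda$. Stirling's formula gives
\[
\P\big(\Pi_{j+1}\ge\mu+\tfrac12\sqrt{\gamma\mu\log\lambda}\big)=\lambda^{-\gamma/8+o(1)}.
\]
Independently, the second fraction is at most $\sqrt{2d\lambda}$ with probability at least $1/2$. So there is $g=c_3\sqrt{\lambda\log\lambda}$, with $c_3>0$, such that for good $j$
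\[
\P(-\partial_j\zeta_n''\ge2g)\ge\lambda^{-\gamma/4}.
\]

Put $g_j=g$ for good $j$, and $g_j=-3d\sqrt\lambda$ otherwise. Divide rounds $1,\dots,R$ into $N^2\lceil\log^2\lambda\rceil$ epochs of $\lceil\lambda^{\gamma/2}\rceil$ rounds. By independence and \eqref{eq:ratchet}, w.o.p.\ every epoch contains, for every $j$, a round $n$ with
\begin{equation}\label{eq:hit}
\partial_jL_n\ge g_j.
\end{equation}

\emph{Step 3: the gains add up.} The function with the same boundary values as $L_n$ that satisfies $\partial_jL^*=g_j$ for all $j$ is
\[
L^*(S_j)=\frac{k_j}N\zeta^0([N])+\sum_{i=1}^Mg_i\,\frac{\min(k_i,k_j)\,(N-\max(k_i,k_j))}N.
\]
The deficit $u_n(j)=L^*(S_j)-L_n(S_j)$ vanishes at the boundary and is nonincreasing in $n$. W.o.p.\ $u_0\le3m$, because $L_0\ge-m$. Inequality \eqref{eq:hit} says that
\[
u_n(j)\le(Pu_n)(j):=\frac{l_{j+1}u_n(j-1)+l_ju_n(j+1)}{l_j+l_{j+1}}.
\]
By monotonicity in $n$, the deficit vector after an epoch is at most $P$ applied to the deficit vector before it.

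The kernel $P$ describes simple random walk on $\{0,\dots,N\}$, observed at its successive visits to different points $k_j$ and killed at $0$ and $N$. Its expected lifetime is at most $N^2/4$, so it survives $N^2$ steps with probability at most $1/4$. Hence $u_R\le3m\,4^{-\log^2\lambda}\le1$.

Take $j=1$. Each coefficient of $g_i$ in $L^*(S_1)$ lies between $N/400$ and $N/4$, so
\[
L_R(S_1)\ge\frac{gN^2}{4000}-dN^2\sqrt\lambda-|\zeta^0([N])|-1.
\]
Now remove the conditioning. The variables $\zeta^0([N])$ and $\zeta_R'(S_1)+\zeta_R''(S_1)$ have second moments at most $m$. Except with probability $0.01$, both are at most $20\sqrt m$ in absolute value. Then \eqref{eq:decomp} gives, at the last peak,
\[
\sum_{i\in S_1}(x_i(t)-\lambda)\ge\frac{gN^2}{5000}.
\]
By Theorem~\ref{thm:upper}, except with probability $1/\lambda$, no summand exceeds $KN\sqrt{\lambda\log\lambda}$. So at least $cN$ summands are at least $gN/10000$. Together with Lemma~\ref{lem:chain}, the exceptional events have total probability less than $0.2$.
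\end{proof}

\section{Sensitivity}\label{sec:sens}

In a program, the service time of a job depends on its batch. We now show that i.i.d.\ service times can produce the same behaviour. Each stage runs on its own time scale, and the arrival rate determines which part of $G$ matters.

\begin{lem}\label{lem:iid}
Fix a program with peak load at most $\lambda'$, a capacity $C\le\infty$ and $\delta>0$. There is an $M_t/GI$ input with peak load at most $\lambda'+\delta$ that contains a copy of the program, in the following sense. With probability at least $1-\delta$, all jobs of the copy are routed exactly as they would be if they were the only jobs. The distribution $G$ has mean one and a bounded continuous hazard rate.
\end{lem}

\begin{proof}
Number the stages $1,\dots,Q$. Let stage $j$ have $n_j$ batches, with means $\mu_{j,i}$. For small $\varepsilon>0$ put $\tau_j=\varepsilon^{2j}$. Give each job an independent type $j\in\{0,\dots,Q\}$, with probability $\pi_j$ proportional to $\varepsilon^{-j}$. Type $0$ has an exponential service time. Type $j\ge1$ has a service time with a continuous density supported in $[5.5\tau_j,6.5\tau_j]$. The mixture $G$ has a continuous hazard rate that is eventually constant, hence bounded.

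Stage $j$ starts at time $o_j$, where $o_1=0$ and $o_{j+1}=o_j+4n_j\tau_j$. Set
\[
\nu(t)=\frac{\mu_{j,i}}{\pi_j\tau_j}\qquad\text{for }t\in o_j+\tau_j[4i-4,\,4i-3],\quad1\le i\le n_j,
\]
and $\nu(t)=0$ elsewhere. Call the type $j$ jobs that arrive in stage $j$ \emph{intended}. They form independent batches with the required means. Batch $i$ departs during $o_j+\tau_j[4i+1.5,\,4i+3.5]$, which is after the arrival interval of batch $i+1$ and before that of batch $i+2$. For small $\varepsilon$, all later stages together last less than $\tau_j$, so the last batch outlasts them. The intended jobs therefore form a copy of the program.

The expected number of unintended jobs in $J_t$ is $O(\varepsilon)$, uniformly in $t$, with a constant depending on the program. Indeed, for $l<j$ the expected total number of type $l$ arrivals in stage $j$ is $O(\pi_l/\pi_j)=O(\varepsilon)$. For $l>j$, the expected number of them in $J_t$ is $O(\pi_l\tau_l/(\pi_j\tau_j))=O(\varepsilon^{l-j})$.

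The intended and unintended jobs are independent. So the probability that some intended job arrives while an unintended job is present is $O(\varepsilon)$. Outside this event, the intended jobs are routed as in the program. Take $\varepsilon$ small, and then rescale time so that $G$ has mean one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:ratchet} with $\lambda'=\lambda-\sqrt{\lambda\log\lambda}$ in place of $\lambda$, and with a slightly larger $\alpha$. Since $N\ge N_0$, its conclusion also holds with $\lambda$ after decreasing $c$. Lemma~\ref{lem:iid} with $\delta=0.01$ gives the $M_t/GI$ input.

For the deterministic input, note that the program has at most $2\lambda^2$ batches. At the end of any one of them, more than $N\lambda$ jobs are present with probability at most $\lambda^{-N/4}$, by \eqref{eq:bern}. The expected total number of jobs is $o(\lambda^4)$. So, with probability at least $0.7$, the conclusion holds, at most $N\lambda$ jobs are ever present, and there are at most $\lambda^4$ jobs in all. Fix a realization of the arrival and service times for which the conditional probability of this event is at least $1/2$.
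\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use the same program, with $\gamma$ so small that $\alpha(d+2)+\gamma<r$. Run it with capacity $C$ and with infinite capacity, using the same samples and tie-breaking. The two systems agree up to and including the first instant at which an occupancy equals $C$. With probability at least $0.8$, such an instant occurs by the last peak.

W.o.p.\ it does not occur in the first stage, because there each batch samples each server at most $2d\theta\lambda=\lambda/4$ times. If it occurs in a round, the server concerned remains full until the peak of that round.

Now apply Lemma~\ref{lem:iid} with capacity $C$ and $\delta=0.01$. In the resulting $M_t/GI$ system, with probability at least $1/2$, some server is full at one of the $R+1$ peaks. The peaks are deterministic times. At one of them, therefore,
\[
B(t)\ge\frac1{2(R+1)N^d}\ge\frac14\lambda^{-\gamma-\alpha(d+2)}>\lambda^{-r}.\qedhere
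\]
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For heavily loaded servers, the peak offered load does not justify a square-root safety margin under power-of-$d$ routing. The worst case requires a further factor of order $N$, and that factor is always enough.

The lower bound is a worst-case statement, and it has three limitations.
\begin{itemize}
\item It needs $N\le\lambda^\alpha$ with $\alpha<1/6$. The construction keeps about $N^2$ batches of about $N^2\sqrt\lambda$ jobs, and these must fit within the load $N\lambda$. We do not know the worst case when $N\to\infty$ at fixed $\lambda$.
\item It uses time-varying demand and a service distribution with widely separated scales. It does not address the constant-rate stability conjecture of \cite{VMM}.
\item It concerns the blocking probability at a given time. We do not know whether, with i.i.d.\ service times, the long-run fraction of lost jobs can also exceed that of random routing.
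\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABKU}
{\sc Azar, Y., Broder, A.~Z., Karlin, A.~R. and Upfal, E.} (1999). Balanced allocations. {\em SIAM J. Comput.} {\bf 29}, 180--200.

\bibitem{BK}
{\sc Bansal, N. and Kuszmaul, W.} (2022). Balanced allocations: the heavily loaded case with deletions. In {\em Proc. FOCS 2022}. arXiv:2205.06558.

\bibitem{BKSS}
{\sc Bender, M.~A., Kuszmaul, W., Shi, E. and Silver, R.} (2026). History-independent load balancing. arXiv:2602.11953.

\bibitem{BCSV}
{\sc Berenbrink, P., Czumaj, A., Steger, A. and V\"ocking, B.} (2006). Balanced allocations: the heavily loaded case. {\em SIAM J. Comput.} {\bf 35}, 1350--1385.

\bibitem{BFKN}
{\sc Berenbrink, P., Friedetzky, T., Kling, P. and Nagel, L.} (2025). Balls and bins and the infinite process with random deletions. arXiv:2510.14798.

\bibitem{Cole}
{\sc Cole, R., Frieze, A., Maggs, B.~M., Mitzenmacher, M., Richa, A.~W., Sitaraman, R. and Upfal, E.} (1998). On balls and bins with deletions. In {\em Proc. RANDOM 1998}, 145--158.

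\bibitem{DMW}
{\sc Davis, J.~L., Massey, W.~A. and Whitt, W.} (1995). Sensitivity to the service-time distribution in the nonstationary Erlang loss model. {\em Management Sci.} {\bf 41}, 1107--1116.

\bibitem{JMMW}
{\sc Jennings, O.~B., Mandelbaum, A., Massey, W.~A. and Whitt, W.} (1996). Server staffing to meet time-varying demand. {\em Management Sci.} {\bf 42}, 1383--1394.

\bibitem{LP}
{\sc Last, G. and Penrose, M.} (2017). {\em Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{MMG}
{\sc Mukhopadhyay, A., Mazumdar, R.~R. and Guillemin, F.} (2015). The power of randomized routing in heterogeneous loss systems. In {\em Proc. ITC 27}, 125--133.

\bibitem{PTW}
{\sc Peres, Y., Talwar, K. and Wieder, U.} (2015). Graphical balanced allocations and the $(1+\beta)$-choice process. {\em Random Structures Algorithms} {\bf 47}, 760--775.

\bibitem{Turner}
{\sc Turner, S.~R.~E.} (1998). The effect of increasing routing choice on resource pooling. {\em Probab. Engrg. Inform. Sci.} {\bf 12}, 109--124.

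\bibitem{VMM}
{\sc Vasantam, T., Mukhopadhyay, A. and Mazumdar, R.~R.} (2017). Insensitivity of the mean-field limit of loss systems under power-of-$d$ routing. arXiv:1708.09328.

\bibitem{Vocking}
{\sc V\"ocking, B.} (2003). How asymmetry helps load balancing. {\em J. ACM} {\bf 50}, 568--589.

\bibitem{Xie}
{\sc Xie, Q., Dong, X., Lu, Y. and Srikant, R.} (2015). Power of $d$ choices for large-scale bin packing: a loss model. In {\em Proc. ACM SIGMETRICS 2015}, 321--334.

\end{thebibliography}

\end{document}
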